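# Near-Optimal Interaction Complexity for Imitation Learning with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation learning draws on two resources: expert demonstrations and the learner's own interaction with the environment. We determine how they trade off in tabular MDPs with $S$ states, $A$ actions, horizon $H$, unknown transitions and a deterministic expert. Given $N\ge SH$ demonstrations and any number $M$ of interaction episodes, the minimax imitation gap is
$$\tilde\Theta\left(\frac{SH^{3/2}}{N}+\frac{SH^2}{N}\min\Big\{1,\sqrt{\tfrac{NA}{M}}\Big\}\right).$$
If the reward is known, the first term disappears and the second remains tight. In particular, with the optimal $\tilde O(SH^{3/2}/\varepsilon)$ demonstrations, $\tilde O(SAH^{5/2}/\varepsilon)$ episodes suffice to imitate the expert within $\varepsilon$. The previous bound was $\tilde O(S^2AH^3/\varepsilon^2)$. Our algorithm is model-based and solves polynomially many linear programs. Its analysis adapts a technique from constrained MDPs: a union bound over visitation counts and a discretized dual variable.

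## 1 Introduction

In robotics, driving and many other tasks, good behavior is easier to demonstrate than to specify through a reward. Imitation learning builds a policy from such demonstrations [1, 2]. The simplest method, behavior cloning, copies the expert's actions. One mistake can then lead the learner away from the demonstrated states for the rest of the episode [3]. Practice in the environment can repair these mistakes, but it has its own cost, so we want to know how much of it is needed.

For tabular episodic MDPs, the two extremes are understood. Without interaction, the optimal gap from $N$ demonstrations is $SH^2/N$ [4]. With known transitions, which amounts to unlimited interaction, it improves to $SH^{3/2}/N$, and this power of $H$ is optimal [4, 5]. Between the extremes, Xu et al. [7] retain the improved demonstration complexity using $\tilde O(S^2AH^3/\varepsilon^2)$ episodes. To our knowledge, no matching lower bound was known. We therefore ask:

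*How many **online episodes** are necessary and sufficient to imitate an expert from a given number of **demonstrations** when the **transitions are unknown**?*

Our contributions are as follows.

- We give a model-based primal-dual algorithm with doubling updates. It runs in polynomial time and returns a Markov policy.
- For an **unknown reward**, we prove the upper and lower bounds stated in the abstract. At the optimal demonstration complexity, our interaction bound improves on [7] by a factor $S\sqrt H/\varepsilon$.
- For a **known reward**, we prove that the number of episodes needed to match the expert within $\varepsilon$ is $\tilde\Theta(S^2AH^4/(N\varepsilon^2))$ whenever $SH\le N\lesssim SH^2/\varepsilon$. For deterministic experts, this improves the bound $\tilde O(S^3A^2H^6/(N\varepsilon^2))$ of Tiapkin et al. [8].
- We show that a generative model saves a factor of order $\min\{A,N/(SH)\}$ over online access, up to logarithms.

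**Notation.** We write $[H]=\{1,\dots,H\}$, and $\nu f$ for the expectation of $f$ under a distribution $\nu$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Related Work

**Imitation learning with unknown transitions.** Shani et al. [6] reduce imitation to online learning in adversarial MDPs and use $\tilde O(S^2AH^4/\varepsilon^2)$ episodes. Xu et al. [7] combine reward-free exploration with the estimator behind Mimic-MD [4], which also underlies replay estimation [12]. We use the same splitting of the demonstrations.

The minimax regret of adversarial MDPs has recently been determined [13, 14]. Even a minimax regret bound, used in the reduction of [6], would give order $SAH^3/\varepsilon^2$ episodes. This exceeds our bound by a factor $\sqrt H/\varepsilon$. The second-order bounds of [15] cover general function classes. They scale as $\varepsilon^{-2}$ unless the variance of the return is small.

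**Reinforcement learning with demonstrations.** Without demonstrations, $\tilde\Theta(SAH^3/\varepsilon^2)$ episodes are needed to optimize a known reward [11]. Tiapkin et al. [8] showed that demonstrations from a near-optimal expert reduce the sample complexity in proportion to $1/N$. Their expert may be stochastic. Ours must be deterministic, but need not be near-optimal, since we compete with the expert's own value.

**Primal-dual methods.** Our starting point is the analysis of online constrained MDPs by Liu, Li and Yang [9]. They pass to a Lagrangian, restrict its multiplier to a bounded grid, and take a union bound over that grid and the profiles of visitation counts. The two ingredients come from [10] and [11], respectively. Linear programs over occupancy measures appear in apprenticeship learning [16] and, with bounded variables, in offline reinforcement learning [17, 18]. Our exploration objective is related to the escape probability of Kearns and Singh [19] and the $1/n$ bonuses of Ménard et al. [20].

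## 3 Problem Setup

Consider an episodic MDP with state space $\mathcal S$, action space $\mathcal A$ of size $A\ge2$, and horizon $H$. We attach the time step to the state and call $x=(s,h)\in\mathcal X:=\mathcal S\times[H]$ a state. Put $D:=|\mathcal X|=SH$. The initial distribution and the transition laws $P(\cdot\mid x,a)$ are unknown.

For a policy $\pi$, let $d^\pi(x,a)$ be the probability of visiting $(x,a)$, and let $d^\pi(x)=\sum_a d^\pi(x,a)$. The value under a reward $r\in\mathcal R:=[0,1]^{\mathcal X\times\mathcal A}$ is $V_r^\pi=\langle d^\pi,r\rangle$.

The expert is an arbitrary deterministic policy $\pi^E:\mathcal X\to\mathcal A$, and a superscript $E$ refers to it. The learner receives $N\ge2$ independent state-action trajectories of the expert. It then plays $M\ge0$ episodes, each from the initial distribution, and returns a policy $\hat\pi$. It cannot query the expert. We consider two settings.

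**Unknown reward.** The learner never observes rewards. Its loss is
$$\mathrm{Gap}(\hat\pi):=\max_{r\in\mathcal R}\big(V_r^E-V_r^{\hat\pi}\big)=\tfrac12\|d^E-d^{\hat\pi}\|_1 .$$

**Known reward.** The learner is given $r$, and its loss is $V_r^E-V_r^{\hat\pi}$.

For a confidence level $\delta\in(0,1)$, define
$$\iota:=\ln\frac{7SAH(M+1)}{\delta},\qquad \Psi(N,M):=\frac{SH^2}{N}\min\Big\{1,\sqrt{\tfrac{NA}{M}}\Big\},$$
where the minimum equals $1$ if $M=0$.

## 4 Methodology

We first explain why earlier approaches use more episodes. The method of [7] learns a model that evaluates every policy under every reward. Such a model solves reward-free exploration, which requires $\Omega(S^2AH^2/\varepsilon^2)$ episodes [21]. Regret-based methods compete with every policy and inherit the $\varepsilon^{-2}$ cost of reinforcement learning. Neither analysis uses the demonstrations to limit what must be learned about the dynamics.

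Imitation can be viewed as a constrained MDP with one constraint per state. As in [9], its dual variable depends on the data, and a union bound over a grid removes this dependence. In [9] the dual variable is a scalar, so the union bound costs a logarithm. Ours has $D$ relevant coordinates, and paying for them separately at each state would lose a factor $\sqrt D$.

We instead pay once, for the **sum** of squared errors over all states (Lemma 2). This permits a large error at a few states. Such errors do little harm, because the expert visits each undemonstrated state with probability only $\tilde O(1/N)$.

**Segments.** Let $U\subseteq\mathcal X$ contain the states absent from the first $\lceil N/2\rceil$ demonstrations. The expert's action is known outside $U$. Call a Markov policy *consistent* if it agrees with the expert outside $U$.

All consistent policies behave identically until they enter $U$. Let $\nu_0$ be the law of the first state visited in $U$, with value $\bot$ if there is none. Let $q^\pi(x,a)$ be the probability of visiting $(x,a)$ at or after the first entry into $U$, and put $J_r^\pi=\langle q^\pi,r\rangle$. For every consistent $\pi$,
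$$V_r^E-V_r^\pi=J_r^E-J_r^\pi. \tag{1}$$

After playing $z=(x,a)\in Z:=U\times\mathcal A$, a consistent policy passes through a possibly empty set $\phi$ of states outside $U$. It then reaches some $y\in U$, or the episode ends and we set $y=\bot$. We call $(\phi,y)$ a *segment*. Its law $\nu_z$ is the same for all consistent policies.

For $v:U\to[0,H]$, put $v(\bot)=0$ and define
$$f_{r,v}(\phi,y):=\sum_{x'\in\phi}r(x',\pi^E(x'))+v(y)\in[0,2H].$$
This function depends on $(r,v)$ through only $D$ numbers, one for each state. We write $\nu_zv$ for the expectation of $v(y)$.

**Doubling updates.** Let $n(z)$ be the number of stored segments from $z$, rounded down to a power of two, with $n(z)=0$ if there are none. Let $\hat\nu_z$ be the empirical law of the first $n(z)$ segments. If $n(z)=0$, let it be the point mass at $(\emptyset,\bot)$. Set $w:=2\iota/N$ and, for $M\ge NA$,
$$c:=\sqrt{\frac{\iota M}{NA}}\ge1,\qquad \alpha:=D\iota^{3/2}\sqrt{\frac{A}{NM}},\qquad \kappa(z):=\min\Big\{1,\frac{c}{n(z)}\Big\},$$
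with $\kappa(z)=1$ if $n(z)=0$. These choices give
$$\frac{Dw\iota}{c}=2\alpha,\qquad \frac{DAc\,\iota}{M}=\alpha,\qquad H\alpha=\iota^{3/2}\Psi(N,M). \tag{2}$$

Imagine that each visit to $z\in Z$ independently raises an *alarm* with probability $\kappa(z)$. The probability that a consistent policy raises at least one alarm is
$$F_\kappa(\pi):=\mathbb E^\pi\Big[1-\prod_{z\in Z\text{ visited}}(1-\kappa(z))\Big].$$
Exploration will make $F_\kappa(\pi^E)$ small.

**Lagrangians.** The primal variable ranges over
$$\mathcal B:=\Big\{d\in\mathbb R_{\ge0}^{Z}:\ \sum_a d(x,a)\le w\ \text{ for all }x\in U\Big\}.$$
Each $d\in\mathcal B$ defines a consistent policy $\pi_d$ by $\pi_d(a\mid x)\propto d(x,a)$ on $U$, taken uniform if $d(x,\cdot)=0$. Flow conservation is enforced only through a bounded multiplier $v$. For exploration and planning, respectively, we use
$$G(d;v):=\nu_0v+\sum_{z=(x,a)\in Z}d(z)\big[\kappa(z)+(1-\kappa(z))\nu_zv-v(x)\big],$$
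$$L(d;r,v):=\nu_0v+\sum_{z=(x,a)\in Z}d(z)\big[r(z)+\nu_zf_{r,v}-v(x)\big].$$
Replacing $\nu_0,\nu_z$ by their estimates gives $\hat G,\hat L$. Define the penalized values
$$\hat F(d):=\min_{v\in[0,1]^U}\hat G(d;v)-\tfrac14\langle d,\kappa\rangle,\qquad \hat J(d,r):=\min_{v\in[0,H]^U}\hat L(d;r,v)-2H\langle d,\kappa\rangle .$$

> **Algorithm 1: Model-based primal-dual imitation**
>
> 1. Compute $U$ from the first $\lceil N/2\rceil$ demonstrations. Compute the empirical estimate $\hat q$ of $q^E$ from the remaining ones. If $M<NA$, return any consistent policy.
> 2. Play any consistent policy for $\lceil M/2\rceil$ episodes. Use these episodes only to form the empirical estimate $\hat\nu_0$.
> 3. For $k=1,\dots,\lfloor M/2\rfloor$, choose $d^k\in\arg\max_{d\in\mathcal B}\hat F(d)$ and play $\pi_{d^k}$ for one episode. Store its segments and update $n$, $\hat\nu_z$ and $\kappa$.
> 4. Return $\hat\pi=\pi_{\hat d}$, where
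>    - for a known reward, $\hat d\in\arg\max_{d\in\mathcal B}\hat J(d,r)$;
>    - for an unknown reward, $\hat d\in\arg\max_{d\in\mathcal B}\min_{r\in\mathcal R}\big[\hat J(d,r)-\langle\hat q,r\rangle\big]$.

Every inner minimization is over a box, and its objective is affine in the dual variables with coefficients affine in $d$. Each optimization is therefore a linear program with $O(SAH)$ variables and constraints. The program in step 3 changes at most $SAH(1+\log_2M)$ times.

## 5 Main Results and Analysis

We begin with bounds on the loss and then convert them into sample complexities. Supporting lemmas are proved in the appendices.

### 5.1 Suboptimality results

**Theorem 1 (Known reward).** With probability at least $1-\delta$, simultaneously for every $r\in\mathcal R$, the policy that Algorithm 1 returns for $r$ satisfies
$$V_r^E-V_r^{\hat\pi}\le1500\,\iota^{3/2}\,\Psi(N,M).$$

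*Proof.* If $M<NA$, then (1) and Lemma 1(a) bound the loss by $J_r^E\le HDw=2\iota SH^2/N$.

Suppose $M\ge NA$. The events in Lemmas 1, 2 and 4 hold together with probability at least $1-7De^{-\iota}\ge1-\delta$. With $d^\circ$ from Lemma 7, decompose
$$J_r^E-J_r^{\hat\pi}=\big[J_r^E-\hat J(d^\circ,r)\big]+\big[\hat J(d^\circ,r)-\hat J(\hat d,r)\big]+\big[\hat J(\hat d,r)-J_r^{\hat\pi}\big].$$
Lemma 7 bounds the first term by $1440H\alpha$ and the third by $60H\alpha$. The second is nonpositive by the choice of $\hat d$. Now apply (1) and (2). ∎

**Theorem 2 (Unknown reward).** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Gap}(\hat\pi)\le\frac{7\iota SH^{3/2}}{N}+1500\,\iota^{3/2}\,\Psi(N,M).$$

*Proof.* The case $M<NA$ is as above. Otherwise, work on the same event. For every $r$, Lemma 7 and the choice of $\hat d$ give
$$\begin{aligned}
J_r^{\hat\pi}-\langle\hat q,r\rangle
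&\ge\min_{r'}\big[\hat J(\hat d,r')-\langle\hat q,r'\rangle\big]-60H\alpha\\
&\ge\min_{r'}\big[\hat J(d^\circ,r')-\langle\hat q,r'\rangle\big]-60H\alpha\\
&\ge-\max_{r'}\langle\hat q-q^E,r'\rangle-1500H\alpha .
\end{aligned}$$
By (1),
$$\mathrm{Gap}(\hat\pi)\le\max_r\langle q^E-\hat q,r\rangle+\max_{r'}\langle\hat q-q^E,r'\rangle+1500H\alpha=\|\hat q-q^E\|_1+1500H\alpha .$$
Lemma 1(b) and (2) finish the proof. ∎

**Theorem 3 (Lower bounds).** Let $S,H\ge4$, $N\ge SH$, $M\ge0$ and $c_0=10^{-4}$. Learners may use randomized, history-dependent policies.

(a) There is a fixed, known reward $r$ such that every learner has an instance, with an optimal expert, on which
$$\mathbb E\big[V_r^E-V_r^{\hat\pi}\big]\ge c_0\Psi(N,M).$$

(b) Even if the transitions are known, every learner has an instance on which
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c_0SH^{3/2}/N.$$

*Proof.* Lemmas 8 and 9 prove these bounds on average over explicit priors. In each case some instance attains at least the average. ∎

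Since $\mathrm{Gap}(\hat\pi)\ge V_r^E-V_r^{\hat\pi}$, part (a) applies to both settings. Theorems 1 and 2 are therefore optimal up to logarithms for all $N\ge SH$ and all $M$. For an unknown reward, there are three regimes:

| Episodes | Minimax gap, up to logarithms | Interpretation |
|---|---|---|
| $M\le NA$ | $SH^2/N$ | Behavior cloning is optimal |
| $NA\le M\le NAH$ | $SH^2\sqrt{A/(NM)}$ | The product $NM$ determines the gap |
| $M\ge NAH$ | $SH^{3/2}/N$ | As good as knowing the transitions |

### 5.2 Sample complexity bounds

Below, $C$ is a universal constant, and the lower bounds assume $S,H\ge4$. Taking $\delta=\varepsilon/H$ turns each upper bound into a bound of $2\varepsilon$ on the expected loss.

**Theorem 4 (Sample complexity for an unknown reward).** Let $0<\varepsilon<c_0\sqrt H$. Algorithm 1 has $\mathrm{Gap}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$ if
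$$N\ge\frac{C\iota SH^{3/2}}{\varepsilon}\quad\text{and}\quad\Big(N\ge\frac{C\iota^{3/2}SH^2}{\varepsilon}\ \text{ or }\ NM\ge\frac{C\iota^3S^2AH^4}{\varepsilon^2}\Big).$$
Conversely, any learner with expected gap at most $\varepsilon$ on all instances must have
$$N\ge\frac{c_0SH^{3/2}}{\varepsilon}\quad\text{and}\quad\Big(N\ge\frac{c_0SH^2}{\varepsilon}\ \text{ or }\ NM\ge\frac{c_0^2S^2AH^4}{\varepsilon^2}\Big).$$

*Proof.* The first conditions make each term in Theorem 2 at most $\varepsilon/2$.

For the converse, suppose $N<SH$. The learner could then be run with $SH$ demonstrations by discarding some, and Theorem 3(b) would give $\varepsilon\ge c_0\sqrt H$. Hence $N\ge SH$, and rearranging the two parts of Theorem 3 gives the claim. ∎

In particular, $N=\tilde O(SH^{3/2}/\varepsilon)$ and $M=\tilde O(SAH^{5/2}/\varepsilon)$ suffice. Any learner using at most $\ell SH^{3/2}/\varepsilon$ demonstrations, where $\ell<c_0\sqrt H$, needs at least $c_0^2SAH^{5/2}/(\ell\varepsilon)$ episodes.

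We do not determine the unknown-reward rate for $N<SH$. Theorem 2 remains valid there, and the minimax gap is at least $c_0\sqrt H$.

**Theorem 5 (Sample complexity for a known reward).** Suppose $SH\le N<c_0SH^2/\varepsilon$. Then $\tilde O(S^2AH^4/(N\varepsilon^2))$ episodes suffice for loss at most $\varepsilon$ with probability $1-\delta$. At least $c_0^2S^2AH^4/(N\varepsilon^2)$ episodes are necessary for expected loss at most $\varepsilon$.

*Proof.* Solve the bounds in Theorems 1 and 3(a) for $M$. The upper restriction on $N$ excludes the case in which the minimum in $\Psi$ equals $1$. ∎

For $N<SH$, applying Theorem 3(a) with $SH$ demonstrations gives the lower bound $c_0\min\{H,\sqrt{SAH^3/M}\}$. This is the rate that [11] attains, up to logarithms, with no demonstrations. The known-reward rate is thus determined for every $N$.

Finally, suppose a generative model supplies samples from the initial distribution and from any $P(\cdot\mid x,a)$.

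**Theorem 6 (Generative model).** Let $n$ be a power of two. The guarantees of Theorems 1 and 2 for $M=NAn$ can be achieved with $(N+SAH)n$ simulated rollouts, each using at most $H$ queries.

*Proof.* Define all parameters using $M=NAn$, so that $c=\sqrt{\iota n}$ and $\alpha=D\iota^{3/2}/(N\sqrt n)$. Replace steps 2 and 3 by drawing $Nn$ samples from $\nu_0$ and $n$ segments from every $\nu_z$. The calculation in Lemma 1(c) gives
$$\sum_{x\in U}|\hat\nu_0(x)-\nu_0(x)|\le D\Big(\sqrt{\tfrac{2w\iota}{Nn}}+\tfrac{\iota}{Nn}\Big)\le3\alpha .$$
Also, $F_\kappa(\pi^E)\le Dwc/n=2\alpha$. The conclusions of Lemmas 1(c) and 4 therefore hold, and the remaining proofs are unchanged. ∎

By Theorem 3(a), for $n$ larger than a polylogarithmic factor, an online learner needs $NAn$ episodes, up to logarithms, to match the known-reward guarantee. The same holds for an unknown reward when also $n\le H$. This contrasts with constrained MDPs, where Liu et al. [9] obtain the same rate under both forms of access.

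## A Exploration Analysis

Except in Lemma 1(a), we condition on the first half of the demonstrations and assume $M\ge NA$.

By the Markov property, we may generate step 3 as follows. Draw, independently for each $z\in Z$, a list of $M$ independent segments from $\nu_z$. Reveal the next segment in that list whenever $z$ is played. Let $\hat\nu_{z,n}$ be the empirical law of the first $n$ entries, and define
$$e_{z,n}(r,v):=\frac{(\hat\nu_{z,n}-\nu_z)f_{r,v}}{2H}.$$

**Lemma 1.** With probability at least $1-5De^{-\iota}$:

(a) $d^E(x)\le w$ for all $x\in U$;

(b) $\|\hat q-q^E\|_1\le7\iota SH^{3/2}/N$;

(c) $\sum_{x\in U}|\hat\nu_0(x)-\nu_0(x)|\le4\alpha$.

*Proof.* A state with $d^E(x)>w$ belongs to $U$ with probability at most $e^{-wN/2}=e^{-\iota}$. Thus (a) fails with probability at most $De^{-\iota}$. Assume it holds.

The expert enters $U$ with probability at most $Dw$, so $\|q^E\|_1\le HDw$. Both $q^E$ and $\hat q$ are supported on the $D$ pairs $(x,\pi^E(x))$. Apply Lemma 10(a) to each pair, with $\lfloor N/2\rfloor\ge N/3$ samples. By Cauchy–Schwarz,
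$$\|\hat q-q^E\|_1\le\sqrt{\frac{6\iota D\cdot HDw}{N}}+\frac{3D\iota}{N}\le\frac{7D\sqrt H\,\iota}{N}.$$

For (c), we have $\nu_0(x)\le d^E(x)\le w$ and at least $M/2$ samples. Hence
$$\sum_{x\in U}|\hat\nu_0(x)-\nu_0(x)|\le D\Big(\sqrt{\tfrac{4w\iota}{M}}+\tfrac{2\iota}{M}\Big)\le\frac{5D\iota}{\sqrt{NM}}\le4\alpha,$$
using $M\ge N$ and $A\ge2$. Each of the last two estimates fails with probability at most $2De^{-\iota}$. ∎

**Lemma 2 (Decoupling).** With probability at least $1-e^{-\iota}$, for all $r\in\mathcal R$ and $v\in[0,H]^U$,
$$\sum_{x\in U}\ \max_{a,n}\ n\,e_{(x,a),n}(r,v)^2\le7D\iota,$$
where $n$ ranges over the powers of two in $[1,M]$.

*Proof.* Discretize the $D$ relevant dual coordinates. Take $r(x,\pi^E(x))\in\{0,1/M,\dots,1\}$ for $x\notin U$, and $v(x)\in\{0,H/M,\dots,H\}$ for $x\in U$. This grid has $(M+1)^D$ points. Call a choice $(a_x,n_x)_{x\in U}$ a *profile*. There are at most $(AM)^D$ profiles.

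Fix a grid point and a profile. The variables $Y_x=n_x\,e_{(x,a_x),n_x}(r,v)^2$ are independent, because they use different lists. Hoeffding's inequality gives $\mathbb P(Y_x>t)\le2e^{-2t}$, so
$$\mathbb Ee^{Y_x}\le1+\int_0^\infty2e^{-t}\,dt=3 .$$
Apply Markov's inequality to $\exp(\sum_xY_x)$ and take a union bound. With probability at least $1-e^{-\iota}$, every grid point and profile satisfy
$$\sum_xY_x\le D\ln(3AM)+D\ln(M+1)+\iota\le3D\iota .$$

Rounding an arbitrary $(r,v)$ to the grid changes $f_{r,v}$ by at most $H/M$, and hence each $e_{z,n}$ by at most $1/M$. If $e'$ is the rounded error, then $ne^2\le2n(e')^2+2/M$. The sum in the statement is therefore at most $6D\iota+2D/M\le7D\iota$. ∎

**Lemma 3.** On the events of Lemmas 1 and 2, the following hold throughout steps 3 and 4, for all $d\in\mathcal B$ and $r\in\mathcal R$:
$$|\hat G(d;v)-G(d;v)|\le\tfrac14\langle d,\kappa\rangle+60\alpha\qquad\text{for }v\in[0,1]^U,$$
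$$|\hat L(d;r,v)-L(d;r,v)|\le2H\langle d,\kappa\rangle+60H\alpha\qquad\text{for }v\in[0,H]^U.$$

*Proof.* Write $e_z=(\hat\nu_z-\nu_z)f_{r,v}/(2H)$. If $\kappa(z)<1$, then $\kappa(z)=c/n(z)$, and the AM–GM inequality gives
$$|e_z|\le\frac{\kappa(z)}8+\frac{2n(z)e_z^2}{c}.$$
Since $\sum_ad(x,a)\le w$, Lemma 2 and (2) imply
$$\sum_{z:\kappa(z)<1}d(z)|e_z|\le\frac18\sum_{z:\kappa(z)<1}d(z)\kappa(z)+28\alpha. \tag{3}$$

For $G$, the pairs with $\kappa(z)=1$ contribute no error. Apply (3) to the dual variable $(0,Hv)$, for which $(\hat\nu_z-\nu_z)v=2e_z$. Then add the error $4\alpha$ from Lemma 1(c).

For $L$, the pairs with $\kappa(z)=1$ satisfy $|e_z|\le1=\kappa(z)$. Together with (3), this gives $\sum_zd(z)|e_z|\le\langle d,\kappa\rangle+28\alpha$. Multiply by $2H$ and add the error $4H\alpha$ from Lemma 1(c). ∎

**Lemma 4 (Coverage of the expert).** On the events of Lemmas 1 and 2, and outside a further event of probability $e^{-\iota}$, the final $\kappa$ satisfies $F_\kappa(\pi^E)\le276\alpha$.

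*Proof.* Let $\kappa_k$ be the alarm probabilities before episode $k$ of step 3. Let $d^\circ$ be the vector of Lemma 6 for $\kappa_k$. By Lemmas 3 and 6,
$$\hat F(d^k)\ge\hat F(d^\circ)\ge\tfrac12F_{\kappa_k}(\pi^E)-60\alpha .$$
By Lemmas 3 and 5, $F_{\kappa_k}(\pi_{d^k})\ge\hat F(d^k)-60\alpha$. Since $\kappa_k\ge\kappa$ pointwise,
$$F_{\kappa_k}(\pi_{d^k})\ge\tfrac12F_\kappa(\pi^E)-120\alpha. \tag{4}$$

Let $T_k=1-\prod_z(1-\kappa_k(z))$, with the product over the pairs of $Z$ visited in episode $k$. Then $T_k\in[0,1]$, and its conditional mean is $F_{\kappa_k}(\pi_{d^k})$. Moreover, $T_k$ is at most the sum of $\kappa_k(z)$ over those pairs.

A pair is visited at most once per episode. It is visited at most once while $n(z)=0$, and at most $2^j$ times while $n(z)=2^j$. Therefore
$$\sum_kT_k\le DA\big(1+c(1+\log_2M)\big)\le2DAc\,\iota .$$
By Lemma 10(b) and (2), with probability at least $1-e^{-\iota}$,
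$$\sum_kF_{\kappa_k}(\pi_{d^k})\le4DAc\,\iota+2\iota\le6M\alpha .$$
Summing (4) over $\lfloor M/2\rfloor\ge M/3$ episodes gives $\frac12F_\kappa(\pi^E)-120\alpha\le18\alpha$. ∎

## B Primal-dual Optimization Analysis

**Lemma 5.** For every $d\in\mathcal B$, some $v\in[0,1]^U$ satisfies $G(d;v)=F_\kappa(\pi_d)$. For every $r\in\mathcal R$, some $v\in[0,H]^U$ satisfies $L(d;r,v)=J_r^{\pi_d}$.

*Proof.* For $G$, let $v(x)$ be the probability that $\pi_d$ raises an alarm when started at $x$. For $L$, let $v(x)$ be its expected reward from $x$ onward.

In either case, the Bellman equation says that the bracket in the Lagrangian has mean zero under $a\sim\pi_d(\cdot\mid x)$. Since $d(x,\cdot)$ is a multiple of $\pi_d(\cdot\mid x)$, the sum vanishes. The remaining term $\nu_0v$ is the claimed value. ∎

**Lemma 6.** Suppose Lemma 1(a) holds. For every $\kappa$ there is $d^\circ\in\mathcal B$ such that, for all $r\in\mathcal R$ and $v\ge0$,
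$$G(d^\circ;v)=\langle d^\circ,\kappa\rangle=F_\kappa(\pi^E),\qquad L(d^\circ;r,v)\ge J_r^E-HF_\kappa(\pi^E).$$

*Proof.* Let $d^\circ(z)$ be the probability that the expert plays $z$ with no alarm at an earlier step. Then $d^\circ\le d^E$, so $d^\circ\in\mathcal B$. Splitting according to the location of the first alarm gives $\langle d^\circ,\kappa\rangle=F_\kappa(\pi^E)$.

Write $\nu_z(y)$ for the probability that a segment from $z$ ends at $y$. For each $y\in U$,
$$\sum_ad^\circ(y,a)=\nu_0(y)+\sum_zd^\circ(z)(1-\kappa(z))\nu_z(y).$$
Hence all terms involving $v$ cancel in $G(d^\circ;v)$.

In $L(d^\circ;r,v)$, those terms sum to $\sum_zd^\circ(z)\kappa(z)\nu_zv\ge0$. The reward terms include everything the expert earns from its first entry into $U$ on trajectories without an alarm. Trajectories with an alarm contribute at most $HF_\kappa(\pi^E)$ to $J_r^E$. ∎

**Lemma 7.** On the events of Lemmas 1, 2 and 4, let $d^\circ$ correspond to the final $\kappa$. For all $d\in\mathcal B$ and $r\in\mathcal R$,
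$$J_r^{\pi_d}\ge\hat J(d,r)-60H\alpha,\qquad \hat J(d^\circ,r)\ge J_r^E-1440H\alpha .$$

*Proof.* With $v$ from Lemma 5, Lemma 3 gives
$$\hat J(d,r)\le\hat L(d;r,v)-2H\langle d,\kappa\rangle\le J_r^{\pi_d}+60H\alpha .$$
By Lemmas 3 and 6,
$$\hat J(d^\circ,r)\ge\min_vL(d^\circ;r,v)-4H\langle d^\circ,\kappa\rangle-60H\alpha\ge J_r^E-5HF_\kappa(\pi^E)-60H\alpha .$$
Lemma 4 completes the proof. ∎

## C Lower Bound Analysis

Both constructions use rarely visited states, following [4]. The second takes parallel copies of the mechanism behind the $H^{3/2}/N$ bound of [5]. Put $H'=\lfloor H/2\rfloor$. Under the assumptions of Theorem 3,
$$H'\ge H/3,\qquad H-H'-1\ge H/4,\qquad (1-1/N)^N\ge1/4 .$$

**Lemma 8.** There are a reward $r$ and a prior over instances with optimal experts under which every learner has $\mathbb E[V_r^E-V_r^{\hat\pi}]\ge\Psi(N,M)/6144$.

*Proof.* Let $\mathcal S$ consist of a waiting state $o$, absorbing states $g$ and $b$, and $S-3$ further states. Call each further state at a step in $\{2,\dots,H'+1\}$ *rare*. The number of rare states is $(S-3)H'\in[SH/12,N/2]$.

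Episodes start at $o$. Choose action-independent transitions from $o$ so that each rare state is reached with probability exactly $1/N$, with the remaining mass staying at $o$. The reward is $1$ at $g$ and $0$ elsewhere.

For each rare $x$, draw $a_x^*$ independently and uniformly from $\mathcal A$. Action $a$ at $x$ leads to $g$ with probability $\frac12+\Delta\mathbf 1\{a=a_x^*\}$, and otherwise to $b$, where
$$\Delta=\tfrac18\min\{1,\sqrt{NA/M}\}.$$
The expert plays $a_x^*$ at $x$ and a fixed action elsewhere, so it is optimal.

Let $\hat\pi(a\mid x)$ be the probability that the returned policy plays $a$, given that it reaches $x$. This is determined by the policy alone, because the transitions leading to $x$ are the same in all instances. Then
$$V_r^E-V_r^{\hat\pi}\ge\frac{H\Delta}{4N}\sum_{x\text{ rare}}\big(1-\hat\pi(a_x^*\mid x)\big). \tag{5}$$

Fix $x$. Condition on all other optimal actions and on the event that no demonstration visits $x$. This event has probability at least $1/4$. Neither its probability nor the conditional law of the demonstrations depends on $a_x^*$.

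Let $\mathbb P_a$ be the resulting law when $a_x^*=a$. Let $\mathbb P_0$ be the law when all actions at $x$ lead to $g$ with probability $1/2$. If $T_a$ counts the learner's plays of $(x,a)$, then $\sum_a\mathbb E_0T_a=M/N$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0T_a\le4\Delta^2\,\mathbb E_0T_a .$$
By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathbb E_a\hat\pi(a\mid x)\le\frac1A+\sqrt{\frac{2\Delta^2M}{NA}}\le\frac34 .$$
Each summand in (5) thus has unconditional mean at least $1/16$. The expected loss is at least $\Delta SH^2/(768N)=\Psi(N,M)/6144$. ∎

**Lemma 9.** There are a fixed MDP and a prior over deterministic experts under which every learner has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge SH^{3/2}/(2048N)$.

*Proof.* Take $m=\lfloor S/4\rfloor\ge S/8$ groups $\{o_j,u_j,g_j,b_j\}$, leaving any other states unreachable. Start uniformly among the $o_j$. Choose action-independent transitions from $o_j$ so that $(u_j,h)$ is reached with probability $1/N$ for each $h\in\{2,\dots,H'+1\}$, with the remaining mass staying at $o_j$. This is possible because $mH'\le N$.

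At $u_j$, action $1$ leads to the absorbing state $g_j$, and every other action leads to the absorbing state $b_j$. The expert's action at each $(u_j,h)$ is drawn independently and uniformly from $\{1,2\}$. Elsewhere it plays action $1$.

Let $R_j$ count the reachable states $(u_j,h)$ absent from all demonstrations. Condition on the demonstrations and on the learner's output. The expert's actions at these states remain independent and uniform, since interaction with the fixed MDP reveals nothing about them. For $t\ge H'+2$, the occupancy $d^E(g_j,t)$ is therefore a constant plus $Y/(2N)$, where $Y$ is a sum of $R_j$ independent signs.

We have $\mathbb EY^2=R_j$ and $\mathbb EY^4\le3R_j^2$, so Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{R_j/3}$. By symmetry, $\mathbb E|Y-u|\ge\mathbb E|Y|$ for every real $u$. Removing the conditioning and using $R_j\le H'$,
$$\mathbb E\big|d^E(g_j,t)-d^{\hat\pi}(g_j,t)\big|\ge\frac{\mathbb E\sqrt{R_j}}{4N}\ge\frac{\mathbb ER_j}{4N\sqrt{H'}}\ge\frac{\sqrt{H'}}{16N}.$$
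Sum over the $m$ groups and the at least $H/4$ steps $t\ge H'+2$. This gives
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{mH\sqrt{H'}}{128N}\ge\frac{SH^{3/2}}{2048N}.\qquad∎$$

## D Useful Lemmas

**Lemma 10.**

(a) If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then with probability at least $1-2e^{-\iota}$,
$$|\hat p-p|\le\sqrt{2p\iota/n}+\iota/n .$$

(b) Let $T_1,\dots,T_K\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. With probability at least $1-e^{-\iota}$,
$$\sum_k\mu_k\le2\sum_kT_k+2\iota .$$

*Proof.* Part (a) is Bernstein's inequality. For (b), the bound $e^{-t}\le1-t/2$ on $[0,1]$ shows that $\exp\big(\sum_{j\le k}(\mu_j/2-T_j)\big)$ is a supermartingale starting at $1$. Apply Markov's inequality at time $K$. ∎
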